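\documentclass[11pt]{report}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\I}{\mathrm{i}}
\newcommand{\TT}{\mathbf{T}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\renewcommand{\bibname}{References}

\begin{document}
\title{A Plancherel Theorem for the Dotsenko-Fateev Weight, and Exact
Transport Moments of Disordered Wires at Every Dyson Index}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Dotsenko-Fateev integrand, with $m$ variables in $(0,1)$ and $n$ in
$(1,\infty)$, is the ground-state weight of a two-species Calogero-Sutherland
Hamiltonian. The radial Laplacians of the supersymmetry method are special
cases. We diagonalize this Hamiltonian and give its spectral measure in closed
form, for all $m,n$ and every coupling $\rho>0$, under the power-counting
conditions for convergence of the integral and two further inequalities. We do
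the same at the singular points met in random-matrix theory, where $\rho=n/m$
with $m,n$ coprime. The same measure gives every joint moment of the
transmission eigenvalues for (i) the Dorokhov-Mello-Pereyra-Kumar wire, at every
Dyson index and every number of channels, including the thick-wire limit, and
(ii) any chain of independent isotropic scatterers with a common number of
channels, in the three Wigner-Dyson classes.
\end{abstract}

\chapter{The Spectral Problem for the Dotsenko-Fateev Weight}

\section{Background}
The supersymmetry method \cite{Efetov,VWZ} expresses averages over a single
chaotic system as integrals over a few compact and non-compact radial variables.
Forrester \& Zuk \cite{FZ} noticed that, for the Gaussian orthogonal ensemble
with $M$ ideal channels, the radial weight is a Dotsenko-Fateev (DF) integrand
\cite{DF} in which $M$ enters through one exponent. They treated Ha's correlator
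for the Calogero-Sutherland model \cite{Ha} in a similar way. In both problems
the physical parameters sit at a double pole of the DF integral, and the answer
is reached by moving the coupling away from it.

For an extended system, such as a wire or a chain of cavities, one integral is
no longer enough. The weight defines a Hilbert space, the system acts on it as a
transfer operator, and one needs the spectral decomposition of the radial
Laplacian. Zirnbauer proved an inversion formula on a hyperbolic superspace
\cite{Z91}. The three basic Efetov manifolds were then treated in
Refs.~\cite{Z92,MMZ}, which obtained the mean and variance of the conductance of
an infinitely thick wire. The spectrum has subsidiary series that were found
case by case, and the symplectic result was later amended \cite{BF}.

For general parameters the Laplacian is a real form of the deformed $BC$
Calogero-Sutherland operator of Sergeev \& Veselov \cite{SV}; see also
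Ref.~\cite{GK}. Its algebraic theory is well developed, and in type $A$ the
polynomial eigenfunctions are known to be orthogonal on complex contours
\cite{AHL}. With only one species of particle, the spectral theorem is that of
Heckman \& Opdam \cite{HS,Opdam}, extended to include bound states in
Ref.~\cite{HOS}. We know of no spectral theorem for two species at general
coupling, and we prove one in this chapter.

The proof rests on the observation of Ref.~\cite{FZ} that channels shift an
exponent. On the spectral side, the number of channels $N$ turns out to play the
same role as the effective number of variables $m-n/\rho$. A two-species problem
with $N$ channels can therefore be exchanged for a one-species problem in $N$
variables. Two techniques are borrowed. Interpolation in the number of variables
follows Rains \cite{Rains} and Ref.~\cite{SV}, and the residue calculus follows
van Diejen \& Stokman \cite{vDS} and Neretin \cite{Neretin}.

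\section{The Weight and its Hamiltonian}
Let $\rho>0$, and let $\alpha,\beta$ be real. The Dyson index will be $2\rho$.
For $\tau\in(0,1)^m$ and $t\in(1,\infty)^n$, the DF weight is
\begin{equation}
w=\prod_{j=1}^m\tau_j^{\alpha}(1-\tau_j)^{\beta}
\prod_{i=1}^n t_i^{-\alpha/\rho}(t_i-1)^{-\beta/\rho}\cdot
\frac{\prod_{j<j'}|\tau_j-\tau_{j'}|^{2\rho}\prod_{i<i'}|t_i-t_{i'}|^{2/\rho}}
{\prod_{i,j}(t_i-\tau_j)^2}\;.
\end{equation}
We introduce
\begin{equation}
z=m\rho-n,\quad z'=z+\beta+1-\rho,\quad h=\tfrac12(1+\alpha),\quad
H=h+z,\quad H'=h+z',
\end{equation}
and assume that
\begin{equation}\label{cond}
h,H,H'>0,\qquad (k\rho-l)(k\rho-l+\beta+1-\rho)>0
\end{equation}
for all integers $0\le k\le m$, $0\le l\le n$ with $(k,l)\ne(0,0)$.

The last product is $\rho$ times the scaling dimension of $w\,d\tau\,dt$ when
$k$ of the $\tau_j$ and $l$ of the $t_i$ approach $1$. Convergence at $\tau_j=0$
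and $t_i=\infty$ requires $h>0$ and $H+H'>0$. Thus $J=\int w$ is finite, and our
only extra demand is that $H$ and $H'$ be separately positive. We write
$\langle\cdot\rangle_\alpha$ for the average with density $w/J$.

Each ideal channel contributes the factor $\Omega=\prod_j\tau_j^\rho/\prod_it_i$,
which shifts $\alpha$ by $\rho$. In the DF evaluation of $J$ \cite{DF,PJF}, as
quoted in Section~1.2 of Ref.~\cite{FZ}, the gamma functions telescope under
this shift, giving
\begin{equation}\label{ZN}
\langle\Omega^N\rangle_\alpha=Z_N\equiv\prod_{i=0}^{N-1}
\frac{\Gamma(2h+z+i\rho)\Gamma(2h+z'+i\rho)}
{\Gamma(2h+i\rho)\Gamma(2h+z+z'+i\rho)}\;.
\end{equation}

Let $P_\kappa$ be the monic Jack function with parameter $1/\rho$ \cite{Mac}. As
a function of $(\tau,t)$, it is evaluated on the power sums
$p_k=\sum_j\tau_j^k-\rho^{-1}\sum_it_i^k$. Note that $p_0=z/\rho$. We put
\begin{equation}
f_{N,\kappa}=\Omega^NP_\kappa\qquad
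(N\ge0,\ \kappa\mbox{ a partition with at most $N$ rows}),
\end{equation}
and let $\cV$ be the span of these functions. By the Cauchy identity, the
$f_{N,\kappa}$ with fixed $N$ span the same space as the Taylor coefficients in
$X$ of the channel factor
\begin{equation}\label{channel}
\prod_{c=1}^N\Omega\,\frac{\prod_i(1+X_ct_i)}{\prod_j(1+X_c\tau_j)^\rho}\;.
\end{equation}
Hence $\cV$ is an algebra of bounded functions containing $1$. The case $N=1$
shows that it separates points up to permutations within each species. By the
monotone class theorem, $\cV$ is dense in the symmetric part of $L^2$ of any
finite symmetric measure on the domain.

The Hamiltonian is defined by the positive form
\begin{equation}\label{form}
Q(f,g)=\Bigl\langle\sum_j\tau_j^2(1-\tau_j)\,\partial_{\tau_j}f\,\partial_{\tau_j}g
+\rho\sum_it_i^2(t_i-1)\,\partial_{t_i}f\,\partial_{t_i}g\Bigr\rangle_\alpha
\end{equation}
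on $\cV$, where the integrand is bounded. The substitutions
$\tau_j=\cosh^{-2}x_j$ and $t_i=\cos^{-2}y_i$ turn its kinetic term into
$-\frac14(\sum\partial_{x_j}^2+\rho\sum\partial_{y_i}^2)$. Efetov's orthogonal,
unitary and symplectic manifolds correspond to $\alpha=0$, $\beta=\rho-1$ and
$(m,n,\rho)=(2,1,\frac12)$, $(1,1,1)$, $(1,2,2)$.

\section{The Spectral Measure}\label{sec:measure}
A sign $\pm$ inside a function means the product over both choices. We write
$(x)_k$ for the rising factorial and
$[x]_\kappa=\prod_i(x-\rho(i-1))_{\kappa_i}$. We also set
\begin{equation}
\delta_i=-h-\rho(i-1),\qquad V_k(x)=\frac{(x+1)_k(x+\rho)_k}{(x)_k(x+1-\rho)_k}\;,
\end{equation}
\begin{equation}
\Delta_r(\ell)=\prod_{k=1}^r\frac{\Gamma(H\pm\ell_k)\Gamma(H'\pm\ell_k)}{\Gamma(\pm2\ell_k)}
\prod_{j<k\le r}\frac{\Gamma(\rho\pm\ell_j\pm\ell_k)}{\Gamma(\pm\ell_j\pm\ell_k)}\;.
\end{equation}

A \emph{spectral point} $\lambda$ is a diagram whose first $r\ge0$ rows are
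continuous. It consists of real numbers $\xi_1>\dots>\xi_r>0$ and integers
$\lambda_{r+1}\ge\lambda_{r+2}\ge\dots\ge0$, finitely many of them non-zero,
such that
\begin{equation}\label{threshold}
\delta_{r+1}+\lambda_{r+1}<0\;.
\end{equation}
Its number of rows is $r$ plus the number of non-zero $\lambda_i$, and
$\emptyset$ denotes the point with no rows. Its momenta and energy are
\begin{equation}
\ell_k=\I\xi_k\ \ (k\le r),\qquad \ell_i=\delta_i+\lambda_i\ \ (i>r),\qquad
E=\sum_i(\delta_i^2-\ell_i^2)\ge0\;.
\end{equation}
On points with at most $K$ rows we define
\begin{align}
d\tilde\sigma={}&\Delta_r(\ell)\prod_{k=1}^r
\frac{\Gamma(\rho)\Gamma(-2\delta_k)\Gamma(\rho-2\delta_k)}{\Gamma(H-\delta_k)\Gamma(H'-\delta_k)}
\,\frac{\Gamma(\delta_r\pm\ell_k)}{\Gamma(\rho-\delta_r\pm\ell_k)}\,\frac{d\xi_k}{2\pi}
\nonumber\\
&\cdot\prod_{i=r+1}^K\frac{\ell_i}{\delta_i}\,
\frac{(\delta_i+\delta_K)_{\lambda_i}(\delta_i+\delta_K+1-\rho)_{\lambda_i}
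\prod_{k\le r}V_{\lambda_i}(\delta_i\pm\ell_k)}
{(\delta_i+1-H)_{\lambda_i}(\delta_i+1-H')_{\lambda_i}
(\delta_i-\delta_K+1)_{\lambda_i}(\delta_i-\delta_K+\rho)_{\lambda_i}}
\nonumber\\
&\cdot\prod_{r<i<j\le K}V_{\lambda_i+\lambda_j}(\delta_i+\delta_j)\,
V_{\lambda_i-\lambda_j}(\delta_i-\delta_j)\;.\label{sigmat}
\end{align}
Integration includes summation over $r$ and the $\lambda_i$.

The right side does not depend on $K$, because the factors
$V_{\lambda_i}(\delta_i\pm\delta_{K+1})$ cancel the change of $\delta_K$ to
$\delta_{K+1}$. It is positive whenever $h,H,H'>0$. Indeed, by
Eq.~(\ref{threshold}) each real rising factorial has factors of one sign, and
the negative ones come in pairs of equal length.

For fixed $K$ the density is continuous in the parameters, and is bounded,
locally uniformly in them, by a power of $1+\xi_1$. This follows from Stirling's
formula and three observations. The denominators in the last two lines stay away
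from zero. A pole of $\Gamma(\delta_r\pm\ell_k)$ near $\ell_k=0$ is offset by
$1/\Gamma(\pm2\ell_k)$. Finally, the factor $\ell_{r+1}$ vanishes where
Eq.~(\ref{threshold}) ceases to hold.

For a partition $\kappa$, we let
\begin{equation}
c_\kappa(\lambda;z)=\prod_{i\le r}\frac1{\Gamma(z+\kappa_i-\rho(i-1))}
\prod_{i>r}\bigl(z+\kappa_i-\rho(i-1)\bigr)_{\lambda_i-\kappa_i}
\end{equation}
if $\lambda_i\ge\kappa_i$ for all $i>r$, and $c_\kappa=0$ otherwise. In the first
case $c_\emptyset=[z]_\kappa c_\kappa$. The spectral measure is
\begin{equation}
d\sigma=c_\emptyset(\lambda;z)\,c_\emptyset(\lambda;z')\,d\tilde\sigma\;.
\end{equation}
The dependence on the number of channels is carried by
\begin{equation}
\omega_N(\lambda)=\prod_{i=1}^N\frac{\Gamma(h+N\rho\pm\ell_i)}{\Gamma(h+N\rho\pm\delta_i)}>0
\end{equation}
when $\lambda$ has at most $N$ rows. Otherwise we put $\omega_N(\lambda)=0$.

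We also need Okounkov's $BC$ interpolation polynomials, in their $q\to1$ form
\cite{Ok,Rains}. The polynomial $\Pi_\kappa(\ell_1,\dots,\ell_N;a)$ is symmetric
in the $\ell_c^2$ and has top-degree part $P_\kappa(-\ell_1^2,\dots,-\ell_N^2)$.
The following properties are known.
\begin{enumerate}
\item[(a)] It vanishes at $\ell_c=a+\rho(N-c)+\mu_c$ for every partition $\mu$
that does not contain $\kappa$.
\item[(b)] At $\ell_c=b+\rho(N-c)$ it equals
$P_\kappa(1^N)[a-b]_\kappa[a+b+\rho(N-1)]_\kappa$.
\item[(c)] It equals $\pi_\kappa(q;a+\rho(N-1))$, where
$q_k=\sum_c[\ell_c^{2k}-(a+\rho(N-c))^{2k}]$ and the polynomial $\pi_\kappa$ does
not depend on $N$. This expression vanishes if $\kappa$ has more than $N$ rows.
\end{enumerate}

\begin{theorem}\label{thm1}
Assume Eq.~(\ref{cond}). Then $\sigma$ is a positive measure, and its density is
non-zero exactly when $r\le m$ and $\lambda_{m+1}\le n$. The assignment
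\begin{equation}\label{hat}
f_{N,\kappa}\mapsto\hat f_{N,\kappa}(\lambda)=Z_N\,\omega_N(\lambda)\,
\frac{\Pi_\kappa(\ell_1,\dots,\ell_N;H)}{[N\rho]_\kappa\,[H+H'+(N-1)\rho]_\kappa}
\end{equation}
extends to a unitary map of $L^2_{\rm sym}(w/J)$ onto $L^2(\sigma)$. The form $Q$
is closable on $\cV$, and the self-adjoint operator of its closure is carried to
multiplication by $E$.
\end{theorem}

The points with $r=0$ give the eigenvalues. Those with $r\ge1$ give absolutely
continuous spectrum, and the subsidiary series are the ones with $0<r<m$.

The random-matrix case violates Eq.~(\ref{cond}) at $(k,l)=(m,n)$, since $w$ has
infinite mass at the corner where all variables equal $1$. As in
Ref.~\cite{FZ}, we approach it along
\begin{equation}\label{eps}
\rho=(n+\epsilon)/m,\qquad\beta=\rho-1,\qquad z=z'=\epsilon\;.
\end{equation}

\begin{theorem}\label{thm2}
Let $m,n\ge1$ be coprime, $\rho=n/m$, $\beta=\rho-1$ and $\alpha>-1$. Let
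$C=\lim\epsilon^2J$ along Eq.~(\ref{eps}), and put
$d\sigma_0=c_{(1)}(\lambda;0)^2d\tilde\sigma$. On the functions in $\cV$ that
vanish at the corner, Eq.~(\ref{hat}) defines an isometry, which extends to a
unitary map of $L^2_{\rm sym}(w/C)$ onto $L^2(\sigma_0)$. It carries the closure
of $Q$, taken with density $w/C$, to the form of multiplication by $E$.
\end{theorem}

In both theorems the transform is specified by its values on a dense algebra. We
do not construct its integral kernel pointwise, and the applications do not
require it.

\section{Heckman-Opdam Integrals}\label{sec:HO}
Here there is one species, and $H,H',z$ are free parameters with
$H'\ge\frac12$ and $H\ge H'-\frac12$. For $X\in[0,\infty)^N$, let
$T_c=1/(1+X_c)$, $\TT=\prod_cT_c$, and
\begin{equation}\label{D}
W=\prod_cX_c^{H+H'-1}(1+X_c)^{H-H'}\prod_{c<d}|X_c-X_d|^{2\rho},\qquad
D=\sum_cW^{-1}\partial_cWX_c(1+X_c)\partial_c\;.
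\end{equation}
We use the following facts \cite{HS,Opdam}. The hypergeometric function
$\varphi_\ell(X)$, normalized by $\varphi_\ell(0)=1$, is entire, even and
symmetric in $\ell$, and is bounded on vertical strips for fixed $X$. It equals
$1$ at $\ell_c=\ell^0_c\equiv H+\rho(N-c)$. Each even symmetric polynomial $F$,
evaluated on the Cherednik operators, gives a formally symmetric differential
operator $D_F$ with $D_F\varphi_\ell=F(\ell)\varphi_\ell$. The operator $D$
belongs to $F=\sum_c(\ell_c^2-(\ell_c^0)^2)$. The transform
$f\mapsto\int f\varphi_\ell W\,dX$ obeys Plancherel and inversion formulae with
measure proportional to $\Delta_N(\I\xi)\,d\xi$.

Put $z'=z-H+H'$ and $a=z-H-\rho(N-1)$, and let $z$ be large. The integrals of
Zhang \cite{Zhang} and Kadell \cite{Kadell} read
\begin{equation}\label{ZK}
\frac{\int\TT^z\varphi_\ell W}{\int\TT^zW}=\prod_c\frac{\Gamma(a\pm\ell_c)}{\Gamma(a\pm\ell^0_c)}\;,
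\qquad
\frac{\int\TT^zP_\kappa(T)W}{\int\TT^zW}=P_\kappa(1^N)\frac{[a-H]_\kappa}{[z']_\kappa}\;.
\end{equation}

\begin{lemma}\label{lem1}
For large $z$, the transform of $\TT^zP_\kappa(T)$ is the transform of $\TT^z$
multiplied by $\Pi_\kappa(\ell;a)/([z]_\kappa[z']_\kappa)$.
\end{lemma}

\noindent\emph{Proof.}
Write $X_c=\sinh^2x_c$, and let $F$ have degree $d$ in the $\ell_c^2$. From the
form of the Cherednik operators, $D_F$ is a polynomial of total degree at most
$2d$ in the $\partial/\partial x_c$ and the functions $\coth x_c$, $\coth2x_c$,
$\coth(x_c+x_{c'})$ and $\coth(x_c-x_{c'})$. Also, $\TT^{-z}D_F\TT^z$ preserves
symmetric Laurent polynomials in $T$. We take three limits.

First, the image of a polynomial stays bounded as $x_1\to\infty$, so it is again
a polynomial. Second, when all $x_c\to\infty$ together, $D_F$ tends to a member
of the commuting family of type $A$, whose eigenfunctions are the Jack
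polynomials. Reading off the eigenvalue for $x_1\gg\dots\gg x_N$, we find
\[
\TT^{-z}D_F\TT^zP_\mu=F\bigl((a+\rho(N-c)+\mu_c)_c\bigr)P_\mu+\mbox{terms of higher degree}.
\]
Third, at $x_c=\I\pi/2+\eta y_c$ the function $\TT^{-z}D_F\TT^z1$ is
$O(\eta^{-2d})$ as $\eta\to0$, so its degree in $T$ is at most $d$.

Modulo terms of degree above $d$, the commuting operators have distinct joint
eigenvalues and can be diagonalized together. Take $F=\Pi_\kappa(\cdot\,;a)$ and
$d=|\kappa|$. By property (a), only the eigenvalue with $\mu=\kappa$ can be
non-zero. Hence $D_F\TT^z$ is a multiple of $\TT^zP_\kappa$. Integrating against
$W$, and using $D_F1=F(\ell^0)$, property (b) and Eq.~(\ref{ZK}), shows that the
multiple is $[z]_\kappa[z']_\kappa$. \hfill$\Box$

\medskip
Next let $a_0,\dots,a_3>0$, with $a_1=H$ and $a_2=H'$. The Wilson measure on
$\xi_1>\dots>\xi_N>0$ is
\begin{equation}\label{wilson}
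\Delta_N(\ell)\prod_c\Gamma(a_0\pm\ell_c)\Gamma(a_3\pm\ell_c)\frac{d\xi_c}{2\pi}\;,
\qquad\ell=\I\xi\;.
\end{equation}
By Gustafson's integral \cite{Gus}, its mass is
\begin{equation}\label{gus}
\prod_{j=1}^N\frac{\Gamma(j\rho)}{\Gamma(\rho)}\,
\frac{\prod_{k<l}\Gamma(a_k+a_l+(j-1)\rho)}{\Gamma(a_0+a_1+a_2+a_3+(N+j-2)\rho)}\;.
\end{equation}
The limit $a_3\to\infty$ gives the same statement with all factors containing
$a_3$ omitted.

We now apply the Plancherel formula to $\TT^zP_\mu$ and a second power of $\TT$.
Lemma~\ref{lem1} and Eq.~(\ref{ZK}) show that the normalized Wilson average of
$\Pi_\mu(\ell;a_0)$ is
\begin{equation}\label{wmom}
P_\mu(1^N)\,\frac{\prod_{k=1}^3[a_0+a_k+\rho(N-1)]_\mu}{[a_0+a_1+a_2+a_3+2\rho(N-1)]_\mu}\;.
\end{equation}
By analyticity this holds for all $a_k>0$.

\section{A Residue Identity}
Fix $H,H'>0$. For $a>0$, let $\mathcal{A}_a[F]$ be the normalized average of $F$
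for the measure $\Delta_N(\ell)\prod_c\Gamma(a\pm\ell_c)\,d\xi_c/2\pi$.

\begin{lemma}\label{lem2}
Let $h>0$, and put $z=H-h$, $z'=H'-h$. Let $F$ be even, symmetric, holomorphic and
polynomially bounded on $|{\rm Re}\,\ell_c|<R$, where $R>|\delta_N|$. Then
$\mathcal{A}_a[F]$ continues analytically, just above the real axis, to
${\rm Re}\,a>-R$. Its limit at $a=\delta_N+(1+\I)\eta$, as $\eta\downarrow0$, is
\begin{equation}
Z_N\int F(\ell_1,\dots,\ell_N)\,\omega_N\,d\sigma\;.
\end{equation}
\end{lemma}

\noindent\emph{Proof.}
Give $a$ a small positive imaginary part and lower its real part. During the
proof, $\delta_i$ stands for $a+\rho(N-i)$. We claim that the unnormalized
integral continues to a sum over $r$ and
$\lambda_{r+1}\ge\dots\ge\lambda_N\ge0$, subject to ${\rm Re}\,\ell_{r+1}<0$ if
$r<N$. Each term is obtained by taking $-{\rm Res}$ at
$\ell_i=\delta_i+\lambda_i$ for $i=N,\dots,r+1$ in turn. The other variables are
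integrated along the imaginary axis, with the factor $1/(2^rr!\,(2\pi\I)^r)$.

In such a term, a remaining variable $x$ enters through $F\Delta_r$ and through
\begin{equation}\label{G}
\Gamma(\ell_{r+1}+\rho\pm x)\prod_{i=r+1}^N\Gamma(\rho-\ell_i\pm x)\,
\frac{\Gamma(\ell_{i+1}+\rho\pm x)}{\Gamma(\ell_i\pm x)\Gamma(-\ell_i\pm x)}\;,
\end{equation}
where $\ell_{N+1}+\rho$ means $a$. Each fraction is entire in $x$, since
$\ell_i-\ell_{i+1}-\rho$ is a non-negative integer. The poles of
$\Gamma(\rho-\ell_i\pm x)$ are at distance at least $\rho$ from the imaginary
axis. So the only poles that can cross the axis are the simple ones at $x=y$ and
$x=-y$, where $y=\ell_{r+1}+\rho+k$ and $k\ge0$ is an integer.

When such a pair crosses, we indent the contours slightly and then restore them.
At most one variable can be left at a pole, because $\Delta_r$ vanishes when two
variables are equal or opposite. The $2r$ equal residues make up the term with
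$r-1$ integrations and $\lambda_r=\lambda_{r+1}+k$. This proves the claim.

We evaluate the residues first when all $\lambda_i=0$. Put $b=\rho-\delta_N$ and
\[
\gamma(\delta)=\frac{\Gamma(\rho)\Gamma(-2\delta)\Gamma(\rho-2\delta)}{\Gamma(H\pm\delta)\Gamma(H'\pm\delta)}\;.
\]
Downward induction on $r$, taking the residue of $\Gamma(\delta_r-\ell_r)$ at each
step, gives the weight
\begin{equation}\label{base}
\Delta_r(\ell)\prod_{k\le r}\frac{\Gamma(\delta_r\pm\ell_k)\Gamma(b\pm\ell_k)}{\Gamma(\rho-\delta_r\pm\ell_k)}
\prod_{i=r+1}^N\frac{\Gamma(b\pm\delta_i)}{\gamma(\delta_i)}\;.
\end{equation}

For irrational $\rho$, every residue comes from a single gamma factor. Changing
the $\lambda_i$ then multiplies the weight by the rational function by which the
integrand changes. Under $x\to x+k$, the functions
\[
\Gamma(u\pm x),\qquad\frac1{\Gamma(\pm2x)}\;,\qquad\frac{\Gamma(\rho\pm x)}{\Gamma(\pm x)}
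\]
are multiplied by $(-1)^k(x+u)_k/(x+1-u)_k$, by $(x+k)/x$, and by $V_k(x)$,
respectively. We compare with Eq.~(\ref{sigmat}) at $K=N$, noting that
$b=h+N\rho$ and $H+\delta_i=z-\rho(i-1)$. Every term has the weight
\[
\omega_N\,d\sigma\cdot\prod_{i=1}^N\Gamma(b\pm\delta_i)/\gamma(\delta_i)\;.
\]
Rational $\rho$ follows by continuity, in view of Eq.~(\ref{G}).

It remains to divide by the three-parameter form of Eq.~(\ref{gus}). The factors
$\Gamma(b+\delta_i)$ cancel the $\Gamma(j\rho)$, and
\[
\prod_{i=1}^N\frac{\Gamma(b-\delta_i)}{\Gamma(-2\delta_i)\Gamma(\rho-2\delta_i)}
=\prod_{i=0}^{N-1}\frac1{\Gamma(2h+i\rho)}\;.
\]
The constant that is left is $Z_N$. Dominated convergence gives the limit
$\eta\downarrow0$, because $\omega_N$ decays exponentially in $\xi$ and a pole
approaching $\xi_k=0$ is offset by the zero of $\Delta_r$. \hfill$\Box$

\section{Interpolation by the Method of Aomoto}
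We can now prove Theorem~\ref{thm1}.

\paragraph{Positivity.}
Since $z-m\rho=-n$, the factor $c_\emptyset(\lambda;z)$ vanishes if $r>m$ or
$\lambda_{m+1}>n$. Otherwise the sign of $\sigma$ is the product of the signs of
$(k\rho-l)(k\rho-l+\beta+1-\rho)$ over the cells $(i,j)$ of $\lambda$. Here
$k=m+1-i$, $l=n+1-j$, and continuous rows count as infinite. Each cell has
$k\ge1$ or $l\ge1$. If $k,l\ge0$, its sign is positive by Eq.~(\ref{cond}). If
$l<0$, both factors exceed their positive values at $(k,0)$. If $k<0$, both lie
below their negative values at $(0,l)$.

\paragraph{Moments of the weight.}
Following Aomoto \cite{Aomoto} and Ref.~\cite{FZ}, we integrate by parts. Let $y$
run over all $m+n$ variables, with charge $e=1$ for a $\tau_j$ and $e=-1/\rho$
for a $t_i$. The exponents in $w$ are $\alpha e$, $\beta e$ and $2\rho ee'$, and
both charges satisfy $1-\rho e^2=(1-\rho)e$. For
$v=\sum_yy^{k+1}(1-y)\partial_y$ with $k\ge0$, we have
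$v\,p_l=l(p_{k+l}-p_{k+l+1})$. For any polynomial $G$ in the power sums and large
$\alpha$, we obtain
\begin{equation}\label{ward}
\bigl\langle vG+\bigl(B_k-B_{k+1}+\alpha p_k-(\alpha+\beta)p_{k+1}\bigr)G\bigr\rangle_\alpha=0\;,
\end{equation}
where $B_k=(1-\rho)(k+1)p_k+\rho\sum_{j=0}^kp_jp_{k-j}$. There are no boundary
terms, since $v$ is tangent to every finite face and $w$ decays at $t_i=\infty$.

Each monomial of degree $d\ge1$ can be written as $p_{k+1}G$. So
Eq.~(\ref{ward}) is a square linear system for the moments of degree $d$ in
terms of lower ones. Its matrix is $-\alpha$ times the identity plus a matrix
independent of $\alpha$. For large $\alpha$, every moment is therefore a rational
function of $(\alpha,z,z')$, the same for all $m,n$, whose denominator is monic
in $\alpha$.

\paragraph{Moments of the spectral measure.}
Let $h,z,z',s,s'$ be indeterminates. Define $b_\mu$, which does not depend on
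$N$, by $P_\mu(1^N)=[N\rho]_\mu/b_\mu$. The $\pi_\mu(q;-h)$ form a basis of the
polynomials in $q_1,q_2,\dots$, so we may define a linear functional by
\begin{equation}\label{Wfun}
\cW\bigl[\pi_\mu(q;-h)\bigr]=
\frac{[z]_\mu[z']_\mu[s]_\mu[s']_\mu}{b_\mu\,[2h+z+z'+s+s'-\rho]_\mu}\;.
\end{equation}
This is a limit of the virtual integral of Ref.~\cite{Rains}. Suppose that any
one of $z,z',s,s'$ equals $N\rho$, and put
$q_k=\sum_{i\le N}(\ell_i^{2k}-\delta_i^{2k})$. By Eq.~(\ref{wmom}), $\cW$ is then
the $N$-variable Wilson average with $a_0=\delta_N$, and with $a_1,a_2,a_3$ equal
to $h$ plus the other three parameters.

Choose polynomials $S_k$ with $S_k(x+\rho)-S_k(x)=x^{2k}$, and set
\begin{gather}
d_k=S_k(h+z)+S_k(h+s)-S_k(h)-S_k(h+z+s),\nonumber\\
R_\kappa(s)=\frac{\pi_\kappa(q+d;\,h+z+s-\rho)}{[s]_\kappa[2h+z+z'+s-\rho]_\kappa}\;.
\end{gather}
By property (c), the numerator is $\Pi_\kappa(\ell_1,\dots,\ell_m;h+s)$ when
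$z=m\rho$. It is $\Pi_\kappa(\ell_1,\dots,\ell_N;H)$ when $s=N\rho$.

\paragraph{Comparison.}
We claim that, as rational functions,
\begin{equation}\label{key}
\langle P_\kappa P_{\kappa'}\rangle_{\alpha+s+s'}=\cW\bigl[R_\kappa(s)R_{\kappa'}(s')\bigr]\;.
\end{equation}
Take $n=0$, so that $z=m\rho$. With $\tau_j=T_j$, the measure $w\,d\tau$ is the
measure $W\,dX$ of Section~\ref{sec:HO}, with $(N,H,H')$ replaced by
$(m,\delta_m,h+z')$. The hypotheses of that section hold on an open set of
$(h,z')$. For large $s$ and $s'$, Lemma~\ref{lem1} shows that Eq.~(\ref{key}) is
the Plancherel formula for $\TT^sP_\kappa$ and $\TT^{s'}P_{\kappa'}$, divided by
the one for $\TT^s$ and $\TT^{s'}$. A rational identity that holds on these sets
for all large $m$ holds identically.

The same argument applies to $Q$. The integrand of Eq.~(\ref{form}) on the pair
$p_k/k$, $p_l/l$ is $p_{k+l}-p_{k+l+1}$, and this remains true at index $0$ if
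$p_0/0$ is read as $\rho^{-1}\log\Omega$. On the pair $\Omega^{s/\rho}P_\kappa$,
$\Omega^{s'/\rho}P_{\kappa'}$, the integrand is thus $\Omega^{(s+s')/\rho}$ times
a universal polynomial in $s$, $s'$ and the $p_k$. For $n=0$, the form is that of
$-D$. The average of this polynomial is therefore the right side of
Eq.~(\ref{key}) with the extra factor $E=-q_1$.

Now return to general $n$, and put $s=N\rho$, $s'=N'\rho$ with $N\le N'$. We apply
Lemma~\ref{lem2} to a polynomial times $\prod_c\Gamma(a_3\pm\ell_c)$, where
$a_3=h+N'\rho>|\delta_N|$. The continuation is explicit by Eqs.~(\ref{gus}) and
(\ref{wmom}). At $a_0=\delta_N$ it gives
\begin{equation}\label{specmom}
Z_NZ_{N'}\int F(q)\,\omega_N\omega_{N'}\,d\sigma=Z_{N+N'}\,\cW[F]
\end{equation}
for every polynomial $F$. Only those $\mu$ with at most $N$ rows contribute to
Eq.~(\ref{Wfun}), and their denominators are positive.

Combining Eqs.~(\ref{ZN}), (\ref{key}) and (\ref{specmom}), we find
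\begin{equation}\label{parseval}
\langle fg\rangle_\alpha=\int\hat f\hat g\,d\sigma,\qquad
Q(f,g)=\int E\hat f\hat g\,d\sigma
\end{equation}
for $f=f_{N,\kappa}$, $g=f_{N',\kappa'}$ and large $\alpha$. The left sides are
analytic on the half-line of $\alpha$ allowed by Eq.~(\ref{cond}). So are the
right sides, by Eq.~(\ref{specmom}). Hence Eq.~(\ref{parseval}) holds throughout.
The transform is thus well defined and isometric on the dense space $\cV$.

\paragraph{Completeness.}
For fixed $N$, the $\hat f_{N,\kappa}$ span $\omega_N$ times all symmetric
polynomials in $\ell_1^2,\dots,\ell_N^2$. These squares are real and increasing,
and they determine $\lambda$. Write $\ell_i^2=\delta_N^2+1-u_i^2$ with $u_i$ real,
and symmetrize $(1+E)\omega_N^2d\sigma$ over signs and permutations of the $u_i$.
The resulting measure on $\mathbb{R}^N$ has an exponential moment, so polynomials
are dense in its $L^2$ space. By averaging, invariant polynomials are dense in
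the invariant part.

The closed span of the $\hat f_{N,\kappa}$ in $L^2((1+E)\sigma)$ therefore
contains every function supported on points with at most $N$ rows. Letting $N$
grow shows that the transform is onto, and that the image of $\cV$ is a form core
for $E$. This proves Theorem~\ref{thm1}. \hfill$\Box$

\section{The Singular Point}
To prove Theorem~\ref{thm2}, take small $\epsilon>0$ in Eq.~(\ref{eps}), so that
Eq.~(\ref{cond}) holds. The corner has scaling dimension $\epsilon^2/\rho$. All
other scaling dimensions stay positive as $\epsilon\to0$, because $m$ and $n$ are
coprime. Hence $0<C<\infty$. Moreover, $w$ times $\min(1,\mbox{distance to the
corner})$ has an integrable majorant that is uniform in $\epsilon$. This is
because $w$ is a product of powers of fixed linear forms, and convergence is an
open condition on the exponents.

Let $f\in\cV$ vanish at the corner when $\epsilon=0$. Let $f^\epsilon$ be the same
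combination of the $f_{N,\kappa}$ at parameter $\epsilon$, minus its value at the
corner. The transform of $1$ is the indicator of $\emptyset$, and
$\sigma(\{\emptyset\})=1$. So the subtraction affects only the value at
$\emptyset$, which is $\langle f^\epsilon\rangle_\alpha=O(\epsilon^2)$.

Divide Eq.~(\ref{parseval}) by $\epsilon^2$ and let $\epsilon\to0$. The point
$\emptyset$ drops out. Elsewhere
$d\sigma/\epsilon^2=c_{(1)}(\lambda;\epsilon)^2d\tilde\sigma$ tends to
$d\sigma_0$, with the domination noted in Section~\ref{sec:measure}. The integrands
on the left vanish at the corner, so they too pass to the limit.

The completeness argument is unchanged. Finally, $(\Omega-1)\cV$ is dense in
$L^2_{\rm sym}(w)$, because $(\Omega-1)^2w$ has finite mass. This proves
Theorem~\ref{thm2}. \hfill$\Box$

\chapter{Disordered Wires}
A conductor with $N$ channels is described by its transmission eigenvalues
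$T_c=1/(1+X_c)$, and its conductance is $g=\sum_cT_c$. For a disordered wire, their
distribution obeys the Dorokhov-Mello-Pereyra-Kumar (DMPK) equation
\cite{Beenakker}. This says that $X$ is the diffusion with the generator $D$ of
Eq.~(\ref{D}) at $H=H'=\frac12$, started from $X=0$. Its time is the length $L$,
in units of $\rho N+1-\rho$ mean free paths. The diffusion exists for every
$\rho>0$ \cite{Schapira}.

The unitary case $\rho=1$ is determinantal and has been solved \cite{BR,Frahm}.
For the other classes, Caselle \cite{Caselle} wrote the joint density as an
$N$-fold spectral integral, and the first two moments of $g$ at $N=\infty$ come
from the sigma model \cite{Z92,MMZ,BF}. The difficulty is that observables such
as $g$ are not in $L^2(W)$, so the Heckman-Opdam inversion formula does not apply
to them. We shall expand them instead over the spectral points of Chapter~1.
Neretin \cite{Neretin} continued the expansion of $\TT^z$ in this way on classical
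symmetric spaces. That expansion becomes trivial at $z=0$, but the poles supplied
by Lemma~\ref{lem1} keep ours from doing so.

Throughout this chapter $h=H=H'=\frac12$, so that $\delta_i=-\frac12-\rho(i-1)$.
We write $\Pi_\kappa(\lambda)=\Pi_\kappa(\ell_1,\dots,\ell_N;\delta_N)$, which does
not depend on $N$ by property (c). In particular $\Pi_{(1)}(\lambda)=E$.

\section{An Expansion Identity}
For each partition $\kappa$ we define the signed measure
\begin{equation}
d\sigma^\kappa=\Pi_\kappa(\lambda)\,c_\kappa(\lambda;0)^2\,d\tilde\sigma\;,
\end{equation}
which depends only on $\kappa$ and $\rho$. For the conductance,
$d\sigma^{(1)}=E\,d\sigma_0$ is positive.

\begin{theorem}\label{thm3}
Let $\rho>0$, and let $\kappa$ have at most $N$ rows. For all $T\in(0,1]^N$,
\begin{equation}\label{expansion}
P_\kappa(T)=\int\varphi_\ell(X)\,\omega_N\,d\sigma^\kappa\;.
\end{equation}
The measure $\omega_Nd\sigma^\kappa$ is finite, and $|\varphi_\ell|\le1$ on its
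support. This has the following consequences.
\begin{enumerate}
\item[(i)] For the DMPK wire of length $L$,
\begin{equation}\label{wire}
\overline{P_\kappa(T)}=\int e^{-LE}\,\omega_N\,d\sigma^\kappa\;.
\end{equation}
\item[(ii)] For $L>0$, this converges as $N\to\infty$ to the absolutely convergent
integral $\int e^{-LE}d\sigma^\kappa$.
\item[(iii)] For $\rho=\frac12,1,2$, consider independent isotropic $N$-channel
scatterers in series, each with all $T_c>0$. Then Eq.~(\ref{wire}) holds with
$e^{-LE}$ replaced by the product of the averages of $\varphi_\ell$ over the
separate scatterers. A chaotic cavity with two ideal $N$-channel contacts
contributes the factor $\omega_N$.
\end{enumerate}
\end{theorem}

The $P_\kappa$ span the symmetric polynomials, and the $T_c$ are bounded. These
moments therefore determine the whole distribution.

\medskip
\noindent\emph{Proof of Eq.~(\ref{expansion}), (i) and (iii).}
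Keep $H=H'=\frac12$, so that $z'=z$, and take $z$ large. Lemma~\ref{lem1} and the
inversion formula give
\begin{equation}
[z]_\kappa^2\,\TT^zP_\kappa(T)=\mathcal{A}_a\bigl[\Pi_\kappa(\ell;a)\varphi_\ell(X)\bigr],
\qquad a=z-\tfrac12-\rho(N-1)\;.
\end{equation}
The constant is fixed by the case $\kappa=\emptyset$, $X=0$. The left side is
entire in $z$, and $\Pi_\kappa$ is polynomial in $a$. By Lemma~\ref{lem2}, for
$0<z<\frac12$ the right side continues to
$Z_N\int\Pi_\kappa\varphi_\ell\,\omega_N\,d\sigma$, taken at $h=\frac12-z$.

Suppose that $\lambda_i<\kappa_i$ for some $i>r$. By property (a), $\Pi_\kappa$
vanishes whenever the first $r$ rows are filled in to form a partition. As a
polynomial in $\ell_1,\dots,\ell_r$, it therefore vanishes identically. In all
other terms $c_\emptyset=[z]_\kappa c_\kappa$. We cancel $[z]_\kappa^2$ and let
$z\to0$. Since $Z_N\to1$, this yields Eq.~(\ref{expansion}).

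Every spectral point has $|{\rm Re}\,\ell_i|\le|\delta_i|$. Hence ${\rm Re}\,\ell$
lies in the convex hull of the orbit of $\ell^0$ under signs and permutations,
where $|\varphi_\ell|\le1$ \cite{NPP}. We may thus average Eq.~(\ref{expansion})
over any distribution of $T$.

For the wire, $\varphi_\ell$ is a bounded solution of
$D\varphi_\ell=-E\varphi_\ell$ with $\varphi_\ell(0)=1$. Its average is $e^{-LE}$,
which proves (i).

For $\rho=\frac12,1,2$, the $\varphi_\ell$ are the spherical functions of the
transfer-matrix groups $Sp(2N,\mathbb{R})$, $U(N,N)$ and $SO^*(4N)$. Isotropy
means invariance under the maximal compact subgroup. The product formula
$\int\varphi_\ell(M_1kM_2)\,dk=\varphi_\ell(M_1)\varphi_\ell(M_2)$ then makes the
average multiplicative.

Finally, a cavity with contacts of $N$ and $N'\ge N$ channels has the density
$\prod_cT_c^{\rho(N'-N+1)-1}\prod_{c<d}|T_c-T_d|^{2\rho}$, up to normalization
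\cite{Beenakker}. This is $\TT^zW\,dX$ with $a=\frac12+N'\rho$. By Eq.~(\ref{ZK}),
continued analytically in $z$ and $\ell$, the average of $\varphi_\ell$ is
$\omega_{N'}$. This proves (iii). \hfill$\Box$

\medskip
For rational $\rho=p/q$, the number of integrations does not grow with $N$. The
factor $1/\Gamma(\kappa_{kq+1}-kp)$ in $c_\kappa(\lambda;0)$ shows that
\begin{equation}\label{rbound}
r\le kq\qquad\mbox{whenever}\qquad|\kappa|<(kq+1)(kp+1)\;.
\end{equation}
For example, all moments up to order five involve at most double integrals in the
orthogonal class, and single integrals in the symplectic class. For $k=1$, this
is the counterpart of the selection rule behind Ha's formula \cite{Ha}.

\section{The Thick-Wire Limit}
It remains to prove (ii). We have $0\le\omega_N\le1$, because on its support
$\omega_N$ is an average of $\varphi_\ell$. Also $\omega_N\to1$ pointwise, by
Stirling's formula. So it suffices to show that
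$\int e^{-LE}|d\sigma^\kappa|<\infty$ for all $L>0$. We may assume that
$\kappa\ne\emptyset$.

Let $\lambda$ have exactly $K\ge1$ rows. A continuous row contributes
$\xi_i^2+\delta_i^2$ to $E$, and a non-zero discrete row contributes at least
$|\delta_i|$. Therefore
\begin{equation}\label{Ebound}
E\ge\sum_k\xi_k^2+\tfrac14K+\tfrac14\rho K(K-1)\;.
\end{equation}
In particular, $\Pi_\kappa(\lambda)$ is bounded by a power of $2+E$.

First let $\rho$ be irrational. No cell of $\kappa$ other than the first gives a
vanishing factor in $[z]_\kappa$ at $z=0$. Hence
$|d\sigma^\kappa|\le{\rm const}\cdot|\Pi_\kappa|\,d\sigma_0$. Direct
differentiation gives
\[
Dg=-\sum_cT_c^2-2\rho\sum_{c<d}T_cT_d\le-\min(1,\rho)\,g^2\;.
\]
By Jensen's inequality, for every $\rho>0$ and every $N$,
\begin{equation}\label{ohm}
\overline g\le\frac1{\min(1,\rho)\,L}\;.
\end{equation}
Fatou's lemma in Eq.~(\ref{wire}) now shows that $\int Ee^{-LE}d\sigma_0$ is finite
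for all $L>0$. Together with Eq.~(\ref{Ebound}), this gives the required bound.

Next let $\rho$ be rational. Then $r$ is bounded by Eq.~(\ref{rbound}), and the
$\lambda_i$ are bounded by Eq.~(\ref{threshold}). The number of discrete labels
with $K$ rows is thus polynomial in $K$. In Eq.~(\ref{sigmat}), multiplied by
$c_\kappa^2$, the factor belonging to row $i$ is at most
$C_1(K/(K-i+1))^{C_1}$ for some constant $C_1$. The product of these factors is
$e^{O(K)}$. Since $V_1(x)=1+O(1/|x|)$ in the ranges that occur, the logarithm of
the last line is at most a constant times
\[
\sum_{r<i<j\le K}\Bigl(\frac1j+\frac{\lambda_i-\lambda_j}{j-i}\Bigr)=O(K)\;.
\]
The density is therefore at most $e^{O(K)}$ times a power of $1+\xi_1$, and
Eq.~(\ref{Ebound}) gives convergence. This completes the proof of
Theorem~\ref{thm3}. \hfill$\Box$

\section{Zirnbauer's Result}
At $\rho=\frac12$ and $\kappa=(1)$, two series survive. One has $r=1$ and no
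further rows. The other has $r=2$, followed by $j-1$ rows of length one. The
products in Eq.~(\ref{sigmat}) telescope, and we obtain
\begin{align}
\overline g={}&\pi\int_0^\infty d\xi\,\tanh^2(\pi\xi)\,\omega_N\,e^{-L(\xi^2+1/4)}
+\sum_{j=1}^{N-1}\frac{j(j+1)(2j+1)}4\int_{\xi_1>\xi_2>0}d\xi_1d\xi_2
\nonumber\\
&\cdot\frac{(\xi_1^2-\xi_2^2)\tanh\pi(\xi_1+\xi_2)\tanh\pi(\xi_1-\xi_2)}
{\prod_{k=1}^2\bigl(\xi_k^2+\frac14j^2\bigr)\bigl(\xi_k^2+\frac14(j+1)^2\bigr)}
\,E\,\omega_N\,e^{-LE}\;,
\end{align}
where $E=\xi_1^2+\xi_2^2+\frac14+\frac12j(j+1)$ in the second term. With
$N=\infty$ and $\omega_N=1$, this is the orthogonal formula of
Refs.~\cite{Z92,MMZ}, up to the units of $g$ and $L$. The subsidiary series found
there is the term with $r=1$.

For a single cavity, the proof of (iii) gives
$\overline g=\int E\,\omega_N\omega_{N'}\,d\sigma_0$. Dividing
Eq.~(\ref{specmom}) by $zz'$, with $F=E$, and letting $z=z'\to0$, we find
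\begin{equation}
\overline g=\frac{NN'}{N+N'-1+1/\rho}\;.
\end{equation}
At $\rho=\frac12$, this is the value $\overline{|S_{ab}|^2}=1/(M+1)$ computed in
Ref.~\cite{FZ}, with $M=N+N'$. In our language, the integral treated there is the
form $Q(\Omega^N,\Omega^{N'})$ at the singular point, up to a constant.

\section{Asymptotic Limit}
For long wires, the leading series is the one with a single continuous row. All
other points in the support of $\sigma^{(1)}$ have $E\ge\frac12$. By positivity and
Eq.~(\ref{ohm}) at $L=1$, their contribution is $O(e^{-L/2})$ for $L\ge1$,
uniformly in $N$. Thus, for every $\rho>0$,
\begin{align}
\overline g={}&\frac{2\,\Gamma(\rho)\Gamma(\rho+1)}{\Gamma(N\rho)\Gamma(N\rho+1)}
\int_0^\infty d\xi\,\xi\tanh(\pi\xi)
\left|\frac{\Gamma(\frac12+\I\xi)\Gamma(N\rho+\frac12+\I\xi)}{\Gamma(\rho+\frac12+\I\xi)}\right|^2
e^{-L(\xi^2+1/4)}\nonumber\\
&+O(e^{-L/2})\;.
\end{align}
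Laplace's method at $\xi=0$ then gives
\begin{equation}
\overline g\sim\frac{\pi^{5/2}}2\,
\frac{\Gamma(\rho)\Gamma(\rho+1)}{\Gamma(\rho+\frac12)^2}\,
\frac{\Gamma(N\rho+\frac12)^2}{\Gamma(N\rho)\Gamma(N\rho+1)}\,L^{-3/2}e^{-L/4}
\qquad(L\to\infty)\;.
\end{equation}
For $N=1$, this is the classical result for a one-dimensional chain. In the
thick-wire limit, the last ratio of gamma functions is replaced by $1$.

\end{document}
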